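# Tight Regret Bounds for Posterior Sampling in Joint Optimization of Multiple Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair allocation requires a controller to maximize a concave $L$-Lipschitz function of $K$ average rewards. Agarwal and Aggarwal proposed doing so by posterior sampling, and stated a regret bound that is linear in the number of states $S$. For a single reward in episodic problems, posterior sampling is now known to need only $\sqrt S$. We show that joint objectives do not allow this improvement, and we determine what replaces it. Let $H$ bound the bias spans of stationary policies. Over arbitrary priors, the worst-case Bayesian regret of posterior sampling is $\tilde\Theta(LKS\sqrt{HA/T})$, already for max-min fairness between two users. Over independent Dirichlet priors it is $\tilde\Theta(LK\sqrt{\min\{K,S\}HSA/T})$, once $\min\{K,S\}$ exceeds a polylogarithmic threshold. The second lower bound allows adaptive epochs and approximate planning, and it applies to the algorithm of Agarwal and Aggarwal.

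## 1 Introduction

A base station that serves several users, or a junction that serves several queues, is judged by a joint function of what each party receives. Such a function is usually concave and often has kinks, as the throughput of the worst-served user does. Agarwal and Aggarwal (2023) study these objectives in an unknown Markov decision process (MDP) with $S$ states and $A$ actions. Their model-based algorithm draws a transition kernel from a Dirichlet posterior, optimizes the joint objective for that kernel, and plays the resulting policy for an epoch. They state a regret bound of $\tilde O(LKDS\sqrt{A/T})$ after $T$ steps, where $D$ is the largest expected hitting time under any policy.

We ask how far this bound can be improved. The factor $S$ comes from controlling a whole transition row in $\ell_1$. For a single reward this step is wasteful: episodic posterior sampling attains the minimax $\sqrt S$ dependence under every prior (Goo and Hong, 2026). One might expect the same for a concave objective.

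The following example shows what goes wrong. One of two users must be served in each of many channel states, which are almost equally likely. Suppose the plan favors the first user in exactly those states whose probability the sample overestimates. To equalize throughput in the sampled model, the plan compensates the second user. The overestimate is absent from the real system, so the first user falls short. The next sample overestimates different states, but the first user falls short again. Sampling errors of random sign have become a deficit of fixed sign.

We make this example precise and prove that it is the worst case. Our bounds use the uniform bias span $H$, which is at most $D$. This paper contributes the following.

- **Upper bounds (Theorem 1).** With fixed epochs and a slight entropic tie-break, posterior sampling has regret $\tilde O(LKS\sqrt{HA/T})$ under every prior. If the rows are independent under the prior, the regret is $\tilde O(LK\sqrt{\min\{K,S\}HSA/T})$.
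- **A matching lower bound with two rewards (Theorem 2).** Regret $\Omega(LKS\sqrt{HA/T})$ occurs for every $K\ge2$.
- **A matching lower bound for Dirichlet priors (Theorem 3).** The factor $\sqrt{\min\{K,S\}}$ is necessary. This holds even if epochs end adaptively and the planner may return any policy within $\tilde\Theta(LK\sqrt{HSA/T})$ of the sampled optimum.

The lower bounds concern posterior sampling, not all learners. On our examples, a fixed policy that learns nothing does much better.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 discusses what remains open.

## 2 Related Work

Osband et al. (2013) gave a Bayesian regret bound for posterior sampling that is linear in $S$. Osband and Van Roy (2017) argued that independent Dirichlet priors save a factor $\sqrt S$. Goo and Hong (2026) proved the minimax rate for arbitrary priors. These works treat one reward in episodic MDPs. For average rewards, Jaksch et al. (2010) give the standard lower bound, which grows as $\sqrt{SA}$.

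Concave functions of average outcomes were studied for bandits by Agrawal and Devanur (2014) and for MDPs by Cheung (2019). Posterior sampling was applied to joint objectives by Agarwal and Aggarwal (2023), and to constrained MDPs by Agarwal et al. (2022) and Provodin et al. (2024). For dense transitions, all these MDP bounds are linear in $S$. Provodin et al. leave the gap to the scalar lower bound open. We know of no earlier lower bound showing that a joint objective forces posterior sampling to pay this factor.

The factor $\min\{K,S\}$ appears in upper bounds for optimistic episodic algorithms, through a cover of the weight vectors (Wu et al., 2021; Yu et al., 2021). For sample complexity with linear objectives, the dependence on $K$ is only logarithmic (Chen and Zhang, 2026; Wang, 2026). Theorem 3 shows that a polynomial dependence is real when a non-linear objective is optimized in a sampled model.

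Several of our tools are borrowed. The variance recursion follows Azar et al. (2017) and Fruit et al. (2020). Replacing a transition row by a scalar adapts an idea of Agarwal et al. (2020). Entropy-regularized average-reward planning is treated by Neu et al. (2017). Our hard MDP combines the holding states of Jaksch et al. (2010) with the trees and nearly uniform rows of Jin et al. (2020). That planners can overfit a model is a familiar observation (Arumugam et al., 2018).

## 3 Problem Formulation

The MDP has $S$ states, $A\ge2$ actions and known rewards $r^1,\dots,r^K$ with values in $[0,1]$. Its kernel $P$, with rows $P_{sa}$, is drawn from a known prior. Kernels are unichain: every stationary policy has one recurrent class. For a stationary policy $\pi$ and a scalar reward $g$, the gain $\lambda$ and bias $h$ solve

$$\lambda+h(s)=\sum_a\pi(a|s)\,[g(s,a)+P_{sa}h].\tag{1}$$

We normalize $\min h=0$, which makes the solution unique. The vector of the $K$ gains is $\lambda^P_\pi$.

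**Definition 1 (Uniform span).** $H(P)$ is the supremum of $\max h$ over all stationary policies and all rewards with values in $[0,1]$.

Stopping (1) at a hitting time gives $H(P)\le D$, where $D=\max_\pi\max_{s\ne s'}\mathbb E_\pi[\text{time from }s\text{ to }s']$ is the diameter used by Agarwal and Aggarwal (2023). Their argument uses $D$ only to bound bias spans.

**Assumption 1.** For a known $H\ge1$, the prior satisfies $\Pr(H(P)>H)\le1/T$.

**Assumption 2.** The objective $f:\mathbb R^K\to\mathbb R$ is concave, and $|f(x)-f(y)|\le L\|x-y\|_1$.

Let $f^*(P)=\max_\pi f(\lambda^P_\pi)$ and $\bar r=\frac1T\sum_{t=1}^Tr(S_t,A_t)$. Following Agarwal and Aggarwal (2023), the regret is

$$R_T=\mathbb E\,|f^*(P)-f(\bar r)|,$$

where the expectation includes the draw of $P$.

**Definition 2 (Posterior sampling learner).** A learner with $E$ epochs and tolerance $\delta$ splits time into at most $E$ epochs. At the start of each, it draws a fresh kernel $Q$ from the posterior. It then plays a stationary policy $\pi$ with $f(\lambda_\pi^Q)\ge f^*(Q)-\delta$. The choice among such policies may depend on the whole past. So may the decision to end an epoch, unless the epochs are called *predetermined*.

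Given the past, $P$ and $Q$ are independent and identically distributed. If the rows are independent under the prior, they remain so under the posterior, because the likelihood factors over rows.

Throughout,

$$d=\min\{K,S\},\qquad \ell=\lceil10\log(SAT)\rceil,$$

and $c,C$ denote positive absolute constants.

## 4 Model-based Algorithm

In this section we rescale $f$ so that $LK=1$. Then $R_T\le1$, so we may assume $T\ge HSA$.

An exact planner can depend very sensitively on the kernel, so we smooth it slightly. Put $\eta=1/T$. For a scalar reward $g$, consider the equation

$$\nu+\psi(s)=\eta\log\sum_a\exp\frac{g(s,a)+P_{sa}\psi}{\eta}.\tag{2}$$

Let $\pi^P_g(a|s)$ be proportional to the $a$-th term of the sum.

**Lemma 1.** Equation (2) has a solution, and $\pi^P_g$ is unique. Moreover:

(a) $\|\pi_g^P(\cdot|s)-\pi^P_{g'}(\cdot|s)\|_1\le C(1+H(P))\|g-g'\|_\infty/\eta$.

(b) Every policy has $g$-gain at most $\nu$, and $\pi_g^P$ has $g$-gain at least $\nu-\eta\log A$. If $g=w\cdot r$ with $\|w\|_1\le1$, then $\psi$ has span at most $2H(P)$.

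(c) Some $w\in[-L,L]^K$ is a supergradient of $f$ at $\lambda^P_\pi$, where $\pi=\pi^P_{w\cdot r}$. This policy satisfies $f(\lambda_\pi^P)\ge f^*(P)-\eta\log A$.

The proof, in Appendix A.1, uses two fixed-point arguments. The policy in (c) solves the usual convex program over occupancy measures, with $\eta$ times the conditional entropy added to the objective.

### 4.1 Algorithm Description

**Algorithm 1.** Divide time into epochs of length $\tau=\lceil\sqrt{dHT/(SA)}\rceil$. In each epoch:

1. Draw $Q$ from the posterior.
2. Find $w$ as in Lemma 1(c) for the kernel $Q$.
3. Play $\pi^Q_{w\cdot r}$ until the epoch ends.

This is a posterior sampling learner with at most $2\sqrt{SAT/(dH)}$ predetermined epochs and tolerance $LK(\log A)/T$.

### 4.2 Regret

Concavity reduces the regret to the gaps between sampled gains and collected rewards. We express these gaps through Bellman errors. We then show that the biases which can depend on one given row form a family with only $K+2$ parameters. This bounds each Bellman error.

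**Lemma 2.** Consider at most $E$ disjoint intervals in $\{1,\dots,T\}$. On each, a stationary policy $\pi$ is played and a kernel $Q$ with $H(Q)\le H$ is fixed. Given $P$, suppose that the interval containing $t$, if any, and its pair $(\pi,Q)$ are determined before $A_t$ is drawn.

For a reward $g$ with values in $[0,1]$, let $\lambda_t,h_t$ be the gain and bias of $\pi$ in $Q$. With all sums taken over the intervals, put

$$B_t=(Q_{S_tA_t}-P_{S_tA_t})h_t,\qquad \mathcal B=\mathbb E\sum_t|B_t|,\qquad U=EH^2+3H(T+\mathcal B).$$

Then

$$\mathbb E\sum_t\operatorname{Var}_{P_{S_tA_t}}(h_t)\le U,\qquad \mathbb E\Big|\sum_t\big(g(S_t,A_t)-\lambda_t\big)\Big|\le\mathcal B+EH+\sqrt U.$$

*Proof sketch.* Both $h_t$ and $h_t^2$ telescope on each interval. Appendix B.1 gives the details.

**Lemma 3.** Fix all rows except row $(s,a)$. Consider the biases of $\pi^P_{w\cdot r}$ in $P$ for the reward $r^k$. Here $k\le K$, $\|w\|_1\le1$, and $P$ ranges over all completions with $H(P)\le H$. These biases have a $1/T$-net in the maximum norm of size $(KHT)^{O(K)}$.

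*Proof sketch.* Changing one row has the same effect on (1) and (2) as changing one reward. Appendix B.2 gives the details.

Let $d'=d$ if the rows are independent under the prior, and $d'=S$ otherwise.

**Lemma 4.** In each epoch of Algorithm 1, the following holds with probability at least $1-2/T$. We have $H(Q)\le H$, and for all $s,a,k$, the bias $h$ of the played policy in $Q$ for $r^k$ satisfies

$$|(Q_{sa}-P_{sa})h|\le C\sqrt{\frac{d'\ell\operatorname{Var}_{P_{sa}}(h)}{n_{sa}}}+\frac{CHd'\ell}{n_{sa}}.$$

Here $n_{sa}$ is the number of visits to $(s,a)$ before the epoch, or $1$ if there were none.

*Proof sketch.* Both rows fit the data on the net of Lemma 3, or on a full grid. Appendix B.3 gives the details.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 satisfies

$$R_T\le C\ell\,LKS\sqrt{\frac{HA}T}.$$

If the rows are independent under the prior, then

$$R_T\le C\ell\,LK\sqrt{\frac{\min\{K,S\}\,HSA}T}.$$

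*Proof.* Put $X=\ell\sqrt{d'HSAT}$. We must show $R_T\le CX/T$, and may assume $X\le T$. We use the decomposition

$$R_T=\mathbb E[f^*(P)-f(\bar r)]+2\,\mathbb E[f(\bar r)-f^*(P)]_+ .\tag{3}$$

*The first term.* Let $\lambda_t$ be the gain vector of the current policy in the current sample. The epochs are predetermined, so each sample has the law of $P$. Lemma 1(c) and concavity give $\mathbb Ef(\frac1T\sum_t\lambda_t)\ge\mathbb Ef^*(P)-\eta\log A$. Hence the first term of (3) is at most

$$\eta\log A+\frac1T\max_k\mathbb E\Big|\sum_{t=1}^T\big(r^k(S_t,A_t)-\lambda_t^k\big)\Big|.\tag{4}$$

Fix $k$. Discard the epochs in which the event of Lemma 4 fails. Cut each remaining epoch after the first step at which some pair $(s,a)$ has been played $n_{sa}$ times within it. Each cut doubles a count or makes it positive, so there are at most $SA\ell$ cuts. The expected number of discarded steps is therefore at most $2+\tau SA\ell=O(X)$.

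At a retained step, the count of the current pair, including that step, is at most $2n_{sa}$. Hence $\sum_t1/n_{S_tA_t}\le SA\ell$ over the retained steps. Apply Lemma 2 to these steps. Since $EH\le2X\le 2T$, we have $U\le5H(T+\mathcal B)$. Lemma 4 and Cauchy–Schwarz give

$$\mathcal B\le C\ell\sqrt{d'SA\,U}+C\ell^2d'HSA\le CX+C\sqrt{X\mathcal B}.$$

So $\mathcal B=O(X)$ and $U=O(HT)$. By Lemma 2, expression (4) is $O(X/T)$.

*The second term.* Kernels with $H(P)>H$ contribute $O(1/T)$. For any other $P$, take $w$ from Lemma 1(c), and normalize the solution of (2) so that $-2H\le\psi\le0$. The supergradient inequality and Lemma 1(b) give

$$f(\bar r)-f^*(P)\le w\cdot\bar r-\nu+\eta\log A.$$

Put $m_t=P_{S_tA_t}\psi$ and $M=\sum_t(\psi(S_{t+1})-m_t)$. Equation (2) implies $w\cdot r(S_t,A_t)-\nu\le\psi(S_t)-m_t$. Summing gives $T(w\cdot\bar r-\nu)\le2H+M$.

The same inequality gives $m_t\le\psi(S_t)+2$, and so $\psi(S_t)^2-m_t^2\le8H$. Therefore

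$$\mathbb EM^2=\mathbb E\sum_t\big(\psi(S_{t+1})^2-m_t^2\big)\le4H^2+8HT.$$

The second term of (3) is thus $O(\sqrt{H/T})$. ∎

A linear objective can be treated as a single reward. For independent priors, Theorem 1 then gives $\tilde O(LK\sqrt{HSA/T})$. The next section shows that non-linear objectives are strictly harder for posterior sampling.

## 5 Lower Bounds

### 5.1 Problem Setup

Both lower bounds use the objective

$$f(x)=L\sum_{k=1}^{\lfloor K/2\rfloor}\min\{x_{2k-1},x_{2k}\}.\tag{5}$$

It satisfies Assumption 2, and for $K=2$ it is max-min fairness. Throughout this section, $K\ge2$, $S$ exceeds an absolute constant, and $H\ge16\log_2S$. As usual for worst-case bounds, the instance may depend on $T$.

**States and transitions.** The construction has two parameters: a number of trees $m\le S/8$, and a power of two $J\le S/8$. The process starts at $s_0$ and repeats the following cycle.

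1. There are $m$ complete binary trees. The number of leaves of each is the largest power of two not exceeding $S/(8m)$. States with no other role are *fillers*, and lead to the first root. From $s_0$, the process moves to a uniform root with probability $0.99$. Otherwise it moves to a uniform tree or filler state.
2. At an internal node, the action selects a child. A pair consisting of a leaf and an action is an *arm*. The number of arms is $N\in[SA/16,SA/8]$.
3. Arm $i$ leads to *decision state* $j\in\{1,\dots,J\}$ with probability $P_i(j)$.
4. At $j$, the action selects a sign $\omega$. The process moves to a *holding state* $(j',b)\in\{1,\dots,J\}\times\{\pm1\}$. Here $b=\omega$ with probability $3/4$, independently of the label $j'$. The law of $j'$ is specified later.
5. A holding state returns to $s_0$ with probability $8/H$, and otherwise stays put.

The expected time to reach $s_0$ is at most $H/4$, so $H(P)\le H/2$. The fraction of time spent in holding states is a constant $\mu\in[1/2,1]$, independent of the policy and the $P_i$. For $T\ge H$, the expected number of cycles begun by time $T$ is at most $1+8T/H\le9T/H$.

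The MDP is ergodic when all $P_i(j)$ are positive. When they are all at least $1/(2J)$, each cycle visits any given state with probability $\Omega(1/S)$, so $D=O(HS)$.

**Rewards.** Let $\chi_0=\mathbf 1,\chi_1,\dots,\chi_{J-1}\in\{\pm1\}^J$ be the rows of a Hadamard matrix. A *signal* is a function of the state that takes values in $[-2,2]$ and vanishes off the holding states. Two signals are

$$v(j,b)=\chi_1(j),\qquad y_0(j,b)=2b.$$

Each pair of users in (5) is assigned a signal $y$, and receives the rewards $\frac12+\frac{v\pm y}6$. An unpaired user receives zero.

A capital letter denotes the mean of a signal at the holding state of a cycle, and a bar denotes its empirical time average. Let $\|Y\|$ be the average of $|Y|$ over the pairs of users. Define the *score* of a policy as $V-\|Y\|$. With $\Lambda=L\lfloor K/2\rfloor/6=\Theta(LK)$, we have

$$f(\lambda_\pi)=3\Lambda+\Lambda\mu\,(V-\|Y\|),\qquad f(\bar r)=3\Lambda+\Lambda(\bar v-\|\bar y\|).\tag{6}$$

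We describe a policy by its distribution $x$ over arms and its mean signs $u_j\in[-1,1]$. Writing $q=\sum_ix_iP_i$, we have $Y_0=\langle q,u\rangle$. The vectors $x$ and $u$ do not depend on the kernel. Superscripts indicate the kernel in which other quantities are evaluated.

Finally, Lemma 2 with $Q=P$ shows that every signal satisfies

$$\mathbb E\Big|\bar y-\frac\mu T\sum_{t=1}^TY^P(\pi_t)\Big|\le C\Big(\frac{EH}T+\sqrt{\frac HT}\Big),\tag{7}$$

where $\pi_t$ is the policy in force at time $t$.

### 5.2 Max-Min Fairness between Two Users

We implement the example of the introduction. Two bonuses, both too small to be learned, tell the planner which arm to use and whom to serve. The first spreads the data over all arms. The second aligns the service decisions with the sampling error.

**Theorem 2.** Let $K\ge2$ and $T\ge HS^2A$. There are rewards and a prior on ergodic kernels with $H(P)\le H$ for which the following holds. Every posterior sampling learner with at most $cS\sqrt{AT/H}$ predetermined epochs and tolerance at most $cLK\sqrt{H/T}$ has

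$$R_T\ge c\,LKS\sqrt{\frac{HA}T}$$

for the objective (5). On the same prior, a fixed policy has regret $O(LK\sqrt{H/T})$.

*Proof.* Take $m=1$ and $J>S/16$, and assign $y_0$ to every pair of users. Put

$$\epsilon=\frac1{25}\sqrt{\frac{NJH}T}\le\frac1{200},\qquad\theta=c_0\sqrt{\frac HT},$$

where $c_0$ is a small absolute constant. For large $S$ we have $\theta\le\epsilon/100$.

*The prior.* Match the decision states in pairs on which $\chi_1$ is constant. For each arm $i$, draw $\zeta_i\in\{\pm1\}^J$ with opposite signs on each matched pair, using independent fair coins. Then $\zeta_i$ is orthogonal to $\mathbf 1$ and $\chi_1$. Draw a special arm $i^*$ uniformly. Set

$$P_i(j)=\frac{1+\epsilon\zeta_i(j)+2\theta\,\mathbf 1\{i=i^*\}\chi_1(j)}J,$$

$$\Pr(j'\mid j,\omega)=\frac{1+\big[\tfrac12\chi_1(j)+\theta\omega\zeta_{i^*}(j)\big]\chi_1(j')}J.$$

Since $u_j\zeta=1-|u_j-\zeta|$ for $\zeta=\pm1$, these transitions give

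$$V=\theta\Big(x_{i^*}+1-\sum_jq_j|u_j-\zeta_{i^*}(j)|\Big).$$

*The planned policy.* Fix a sample $Q$ with special arm $i$, and write $\zeta=\zeta_i^Q$. Steering toward $i$ gives $x_i\ge0.99$. For this $x$, the number $\epsilon'=\langle q^Q,\zeta\rangle$ lies in $[-\epsilon,\epsilon]$. The choice $u_j=(\zeta(j)-\epsilon')/(1+|\epsilon'|)$ gives $Y_0^Q=0$ and $|u_j-\zeta(j)|\le2\epsilon$. So the optimal score is at least $1.98\,\theta$.

For small $c$, the tolerance is at most $\theta/100$ in units of score. Every policy that the learner may choose therefore satisfies

$$(1-x_i)+\sum_jq^Q_j|u_j-\zeta(j)|+\frac{|Y_0^Q|}\theta\le0.03.\tag{8}$$

Now $Y_0^P-Y_0^Q=\sum_{i'}x_{i'}\langle P_{i'}-Q_{i'},u\rangle$. We have $\|P_{i'}-Q_{i'}\|_\infty\le3\epsilon/J$ and $q_j^Q\ge1/(2J)$. By (8), replacing $x$ by the point mass at $i$, and $u$ by $\zeta$, changes this sum by at most $0.18\epsilon$. Hence

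$$Y_0^P\le-\epsilon(0.8-Z),\qquad Z=\frac1J\langle\zeta_i^P,\zeta_i^Q\rangle.\tag{9}$$

*The sampled signs are mostly noise.* We show that $\mathbb EZ\le0.3$ for a sample drawn at any fixed time. Consider a null experiment in which the same learner, viewed as a randomized map from histories to actions, faces transitions with $\theta=0$.

Each cycle contributes $O(\theta^2)$ to the relative entropy between the two joint laws of $(i^*,(\zeta_{i'})_{i'},\text{history})$. By Pinsker's inequality, their total variation distance is $O(c_0)$. The expected distance between the two posteriors is at most twice this. In each experiment, append a draw from that experiment's own posterior. The resulting laws are still within $O(c_0)$. For small $c_0$, we get $\mathbb EZ\le\mathbb E_0Z+0.1$.

In the null experiment, the sampled special arm is uniform and independent of everything else. Let $M_{i'j}$ be the posterior mean of $\zeta_{i'}(j)$. Then

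$$\mathbb E_0Z=\frac1{NJ}\sum_{i',j}\mathbb E_0M_{i'j}^2.$$

By Bayes' rule, $M_{i'j}=\tanh(n\operatorname{artanh}\epsilon)$, where $n$ is the number of transitions from $i'$ to $j$ minus the number to the partner of $j$. These means are martingales started at zero. Each pull changes two of them, each by at most $2\epsilon$. Therefore

$$\mathbb E_0Z\le\frac{8\epsilon^2}{NJ}\cdot\frac{9T}H=\frac{72}{625}<0.2.$$

*The regret.* By (9), $\mathbb EY_0^P(\pi_t)\le-\epsilon/2$ for every $t$. Every policy has $|V^P|\le2\theta$. A policy with $u=0$ has $Y_0=0$ and a nonnegative score. Equations (6) and (7) now give

$$\frac{R_T}\Lambda\ge-\mathbb E[\bar v+\bar y_0]\ge\frac\epsilon4-2\theta-C\Big(\frac{EH}T+\sqrt{\frac HT}\Big)\ge\frac\epsilon8$$

for small $c$ and large $S$. Since $NJ\ge S^2A/256$, the lower bound follows. For a fixed policy with $u=0$, the same two equations give regret $O(LK\sqrt{H/T})$. ∎

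### 5.3 Dirichlet Priors

The previous prior correlates different rows. We now let the objective itself align the decisions with the sampling error. We also use several trees, so that a learner cannot escape by ending epochs until it draws a well-explored arm.

Assume $d\ge\ell^7$ and $T\ge dHSA$. The notation $o(\cdot)$ refers to $\ell\to\infty$, uniformly in all other parameters. Take $m=\ell$, and take $J$ to be the largest power of two not exceeding $d/8$. Set

$$n_1=\Big\lceil\frac{\ell^2T}{HSA}\Big\rceil,\quad n_0=\ell^4n_1,\quad\sigma=n_0^{-1/2},\quad\beta=\sigma\sqrt{2\ell},\quad\kappa=6\sigma\sqrt{J\ell}.$$

Then $\sigma=\Theta(\ell^{-3}\sqrt{HSA/T})$, $\sigma\sqrt J\le\ell^{-3}$ and $\kappa=o(1)$.

The arms are independent, with $P_i\sim\operatorname{Dir}(n_0/J,\dots,n_0/J)$. The label is $j'=j$, so all other rows are known. Remark 1 turns this into a Dirichlet prior of full support on every row.

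For $k\ge1$, define the signal $y_k(j,b)=\chi_k(j)(1-2\kappa b)$. Form a list of $J$ copies of $y_0$ followed by $y_1,\dots,y_{J-1}$, and assign it cyclically to the pairs of users. Then

$$\|Y\|\ge\frac14\Big(|Y_0|+\frac1J\sum_{k\ge1}|Y_k|\Big).\tag{10}$$

Write $z_i=P_i-\mathbf 1/J$, $z_x=\sum_ix_iz_i$, $v_i=\langle\chi_1,z_i\rangle$ and $\phi_j=q_ju_j$. In this notation,

$$V=\sum_ix_iv_i,\qquad Y_0=\sum_j\phi_j,\qquad Y_k=\langle\chi_k,z_x-\kappa\phi\rangle\quad(k\ge1).\tag{11}$$

An arm is *heavy* once it has been pulled $n_1$ times, and *light* before that. Draw a fresh posterior sample $Q_t$ at every time $t$, and show it to the learner only if an epoch begins then. The next two lemmas hold for all these samples at once, which is why the rule for ending epochs does not matter.

**Lemma 5.** With probability $1-o(1)$, the following holds for all $t\le T$, with $Q=Q_t$.

(a) For every arm $i$, each $z\in\{z_i^P,z_i^Q\}$ satisfies $\|z\|_\infty\le\kappa/(2J)$, $\|z\|_2\le2\sigma$, and $|\langle\chi_k,z\rangle|\le\beta$ for all $k$.

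(b) Every distribution $x$ over arms satisfies

$$\langle z_x^Q,z_x^Q-z_x^P\rangle\ge\frac{\sigma^2}2\sum_{i\text{ light}}x_i^2-\frac{C\sigma^2\ell}{\sqrt J}.$$

*Proof sketch.* The deviations of different arms are nearly orthogonal. So are the true and sampled deviations of a light arm. Appendix B.4 gives the details.

Define $v_\circ$ by $\Pr(v_i\ge v_\circ)=\ell^2/N$ under the prior, and put $\gamma=\sigma/\ell$. Call arm $i$ *promising* in a kernel if $v_i\ge v_\circ-\gamma$.

**Lemma 6.** With probability $1-o(1)$, the following holds in $Q_t$ for all $t\le T$. Every tree has an arm with $v_i\ge v_\circ$. At most $6\ell^2$ arms are promising. Fewer than $m/2$ arms are both promising and heavy.

*Proof sketch.* Few arms become heavy, and $n_1$ pulls say little about whether an arm is promising. Appendix B.5 gives the details.

**Theorem 3.** Let $d=\min\{K,S\}\ge\ell^7$ and $T\ge dHSA$. Use the rewards and independent Dirichlet prior above, with objective (5). Every posterior sampling learner with at most $\ell^{-6}\sqrt{dSAT/H}$ epochs and tolerance at most $\ell^{-6}LK\sqrt{HSA/T}$ has

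$$R_T\ge\ell^{-6}\,LK\sqrt{\frac{\min\{K,S\}\,HSA}T}.$$

On the same prior, a fixed policy has regret $O(LK\sqrt{HSA/T})$.

*Proof.* Work on the events of Lemmas 5 and 6. Fix a sample $Q$ and a policy $(x,u)$ within the tolerance.

*The planned policy.* Steering toward the largest $v_i^Q$ below each node maximizes $V^Q$ from all starting nodes simultaneously. Call the maximum $V^*$. For any steering, the choice $u_j=z_x^Q(j)/(\kappa q_j^Q)$ lies in $[-1,1]$ by Lemma 5(a). By (11), it makes every $Y_k^Q$ vanish, including $Y_0^Q$. So the optimal score is $V^*$. Equations (6) and (10) show that our policy satisfies

$$(V^*-V^Q)+|Y_0^Q|+\frac1J\sum_{k\ge1}|Y_k^Q|\le C\sigma\ell^{-3}.\tag{12}$$

Consider a cycle that enters at a uniform root. A non-promising arm loses at least $\gamma$ against the best arm of its tree. By (12), the cycle uses such an arm with probability $O(\ell^{-2})$. It uses any given arm with probability at most $1/m$, so it uses a promising heavy arm with probability at most $1/2$.

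Thus the promising light arms have $x$-mass at least $1/3$. There are at most $6\ell^2$ of them, so $\sum_{i\text{ light}}x_i^2\ge1/(54\ell^2)$. Put $\xi=z_x^P-z_x^Q$. Since $\ell/\sqrt J=o(\ell^{-2})$, Lemma 5(b) gives

$$\langle\xi,z_x^Q\rangle\le-\frac{\sigma^2}{200\ell^2}.\tag{13}$$

*The true imbalance.* We have $Y_0^P=Y_0^Q+\langle\xi,u\rangle$ and $u_j=J\phi_j^Q-Jz_x^Q(j)u_j$. Since $\langle\chi_0,\xi\rangle=0$, Parseval's identity and (11) give

$$J\langle\xi,z_x^Q-\kappa\phi^Q\rangle=\sum_{k\ge1}\langle\chi_k,\xi\rangle Y_k^Q.$$

Combining these identities,

$$Y_0^P=\frac J\kappa\langle\xi,z_x^Q\rangle+Y_0^Q-\frac1\kappa\sum_{k\ge1}\langle\chi_k,\xi\rangle Y_k^Q-J\sum_j\xi(j)z_x^Q(j)u_j.$$

Let $\Delta=\sigma\sqrt J\,\ell^{-5/2}$. By (13), the first term is at most $-\Delta/1200$. By (12) and Lemma 5(a), the other three terms have absolute values at most

$$C\sigma\ell^{-3},\qquad\frac{2\beta}\kappa\,CJ\sigma\ell^{-3},\qquad8J\sigma^2.$$

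Each of these is $O(\sigma\sqrt J\ell^{-3})=o(\Delta)$. Hence every policy played by the learner has $Y_0^P\le-\Delta/2000$.

*The regret.* By Lemma 5(a), every policy has $|V^P|\le\beta$, and a policy with $u=0$ has $\|Y^P\|\le\beta$. So the optimal true score lies in $[-2\beta,\beta]$. Off our events, the loss $|f^*(P)-f(\bar r)|$ is still nonnegative. Equations (6), (7) and (10) therefore give

$$\frac{R_T}\Lambda\ge(1-o(1))\frac\Delta{16000}-3\beta-C\Big(\frac{EH}T+\sqrt{\frac HT}\Big).$$

We have $\Delta=\Theta(\ell^{-11/2}\sqrt{dHSA/T})$ and $\Delta\ge\sigma\ell/4$. All subtracted terms are thus $o(\Delta)$, and the lower bound follows for large $\ell$.

The conditions on $P$ in Lemma 5(a) fail with probability $O(NJe^{-\ell})=O(1/T)$, as Appendix B.4 shows. So a fixed policy with $u=0$ has regret $O(\Lambda(\beta+\sqrt{H/T}))$. ∎

**Remark 1 (Full support).** For $\iota>0$, give each known row $p$ the law $\operatorname{Dir}(p/\iota+\iota\mathbf 1)$, and raise the zero parameters of the arms to $\iota$. Project a kernel by restoring the known rows and conditioning each arm on the decision states. The projections have exactly the prior and posteriors used above, if we count only pulls that reach a decision state.

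As $\iota\to0$, the true kernel and all $T$ samples approach their projections in probability. Gains and biases are continuous at unichain kernels, uniformly over policies. Hence Assumption 1 holds for small $\iota$, and with probability close to one every played policy is within twice the tolerance for the projected sample. The proof is otherwise unchanged.

**Remark 2 (Algorithms covered).** Algorithm 1 meets the epoch and tolerance limits of both lower bounds. Thus both parts of Theorem 1 are tight up to powers of $\ell$ in the stated ranges.

Theorem 3 also covers the algorithm of Agarwal and Aggarwal (2023), with its counts initialized at the parameters of the prior. That algorithm plans exactly, and its doubling rule produces at most $SA\ell\le\ell^{-6}\sqrt{dSAT/H}$ epochs. Its initial uniform policy lasts one step and changes the averages by $O(1/T)$.

## 6 Conclusion

We determined the worst-case regret of posterior sampling for a concave function of average rewards, up to logarithms. In the bound $LKDS\sqrt{A/T}$, the factor $D$ can be reduced to $\sqrt H$. The factor $S$ can be reduced to $\sqrt{S\min\{K,S\}}$ for independent priors. It cannot be reduced for general priors, even with two users.

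Our rates are tight in $H$. The hard instances have $D=O(HS)$, so we do not settle the best rate expressed through $D$ alone. Our upper bound uses predetermined epochs. We do not claim it for the doubling rule, since epoch lengths that depend on the sample obstruct the usual argument (Osband and Van Roy, 2016). Our lower bounds use a nonsmooth objective and concentrated priors. Smooth objectives, the uniform Dirichlet prior and very frequent resampling are natural next cases.

## Appendix A. Proofs of Auxiliary Lemmas

### A.1 The smoothed planner (Lemma 1)

Given $\pi$, let $\psi_\pi$ be its bias for the reward $g(s,a)+\eta\operatorname{Ent}(\pi(\cdot|s))$. Map $\pi$ to the policy proportional to $\exp((g+P\psi_\pi)/\eta)$. This map is continuous because $P$ is unichain. By Brouwer's theorem it has a fixed point, and there (1) becomes (2).

(a) Subtract two instances of (2), with rewards $g$ and $g'$. The gradient of log-sum-exp is a probability vector. By the mean value theorem, $(\nu-\nu',\psi-\psi')$ solves (1) for some policy and the reward $g-g'$. So $\psi-\psi'$ has span at most $2H(P)\|g-g'\|_\infty$. Softmax is shift-invariant and $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. This proves (a) and uniqueness.

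(b) Equation (2) gives $g(s,a)+P_{sa}\psi\le\nu+\psi(s)$. Averaging over a stationary state-action distribution bounds every gain by $\nu$. Also, $(\nu,\psi)$ solves (1) for $\pi_g^P$ and the reward $g+\eta\operatorname{Ent}$. Since $0\le\eta\operatorname{Ent}\le\eta\log A\le1$, the other two claims follow.

(c) Map $w\in[-L,L]^K$ to the superdifferential of $f$ at the gain vector of $\pi^P_{w\cdot r}$. The values are nonempty compact convex subsets of the cube, and the graph is closed by (a). Kakutani's theorem gives a fixed point $w$. For its policy $\pi$ and any policy $\pi'$, part (b) gives

$$f(\lambda_{\pi'}^P)-f(\lambda_\pi^P)\le w\cdot(\lambda_{\pi'}^P-\lambda_\pi^P)\le\eta\log A.\qquad∎$$

### A.2 Dirichlet concentration

We use the parameters of Section 5.3. Part (a) below is known (Marchal and Arbel, 2017), and we include a short proof.

**Lemma 7.** (a) Let $X$ be Dirichlet with parameters summing to $n\ge n_0$, and fix $g\in\mathbb R^J$. Then $|\langle g,X-\mathbb EX\rangle|\le\beta\|g\|_\infty$, except with probability $2e^{-\ell}$.

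(b) Under the prior, $\|z_i\|_\infty\le\kappa/(2J)$ and $\|z_i\|_2^2=\sigma^2(1+O(\ell/\sqrt J))$, except with probability $O(Je^{-\ell})$.

*Proof.* (a) Reveal independent draws from $X$ one at a time. The posterior mean of $\langle g,X\rangle$ is a martingale converging to $\langle g,X\rangle$. Conditionally on the past, its $k$-th increment lies in an interval of length $2\|g\|_\infty/(n+k)$. The squared lengths sum to at most $4\|g\|_\infty^2/n$. The Azuma–Hoeffding inequality gives the claim.

(b) Write $P_i(j)=G_j/G$, where the $G_j$ are independent Gamma variables of shape $\alpha=n_0/J\ge\ell^6$ and $G$ is their sum. A Gamma variable of shape $\alpha$ deviates from $\alpha$ by more than $\sqrt{2\alpha\ell}+\ell$ with probability at most $2e^{-\ell}$. So we may assume $|G_j-\alpha|\le2\sqrt{\alpha\ell}$ for all $j$, and $|G-n_0|\le2\sqrt{n_0\ell}$. This gives $|z_i(j)|\le3\sqrt{\alpha\ell}/n_0=\kappa/(2J)$.

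For the Euclidean norm, we use

$$\|z_i\|_2^2=G^{-2}\Big(\sum_j(G_j-\alpha)^2-\frac{(G-n_0)^2}J\Big).$$

Since $\mathbb E(G_j-\alpha)^4\le9\alpha^2$, the variables $\min\{(G_j-\alpha)^2,4\alpha\ell\}$ have mean $\alpha(1-O(e^{-\ell/2}))$ and variance at most $9\alpha^2$. By Bernstein's inequality, their sum is $J\alpha+O(\alpha\sqrt{J\ell}+\alpha\ell^2)$, except with probability $2e^{-\ell}$. Substituting proves the claim. ∎

## Appendix B. Proofs of Lemmas from the Main Text

### B.1 Proof of Lemma 2

Write $h=h_t$, $X_t=g(S_t,A_t)+Q_{S_tA_t}h-\lambda_t$ and $m_t=P_{S_tA_t}h$. Then

$$g(S_t,A_t)-\lambda_t=[X_t-h(S_t)]+[h(S_{t+1})-m_t]+[h(S_t)-h(S_{t+1})]-B_t.$$

By (1), the first bracket has conditional mean zero over the draw of $A_t$. The second has conditional mean zero over the draw of $S_{t+1}$. Let $M$ be the sum of all these brackets. By orthogonality,

$$\mathbb EM^2=\mathbb E\sum_t\big[h(S_{t+1})^2-h(S_t)^2+X_t^2-m_t^2\big].$$

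The first difference contributes at most $H^2$ per interval. Also $|X_t+m_t|\le3H$ and $|X_t-m_t|\le1+|B_t|$. So $\mathbb EM^2\le U$.

The expected sum of variances is the part of $\mathbb EM^2$ due to the second bracket, which proves the first claim. The third bracket sums to at most $EH$ in absolute value, which gives the second claim. ∎

### B.2 Proof of Lemma 3

Fix one completion $P^0$ with $H(P^0)\le H$. If none exists, the family is empty. Take any admissible $P,w,k$, with solution $\psi$ of (2) and bias $h$. Put

$$b=(P_{sa}-P^0_{sa})\psi\in[-2H,2H],\qquad b'=(P_{sa}-P^0_{sa})h\in[-H,H].$$

Equation (2) for $P$ and $w\cdot r$ coincides with equation (2) for $P^0$ and $w\cdot r+b\mathbf 1_{sa}$. So the policy is $\pi^{P^0}_{w\cdot r+b\mathbf 1_{sa}}$. Likewise, $h$ is the bias of this policy in $P^0$ for the reward $r^k+b'\mathbf 1_{sa}$. Thus, for each $k$, the bias is a function of the $K+2$ numbers $(w,b,b')$.

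This function has Lipschitz constant $(KHT)^{O(1)}$. Lemma 1(a) controls the policy. For two pairs $(\pi,g)$ and $(\pi',g')$ in $P^0$, subtracting the two instances of (1) shows that $h-h'$ solves (1) for $\pi$ and the state reward

$$\sum_a\pi(a|\cdot)(g-g')(\cdot,a)+\sum_a(\pi-\pi')(a|\cdot)\,\big(g'(\cdot,a)+P^0_{\cdot a}h'\big).$$

So the span of $h-h'$ is at most $2H$ times the maximum norm of this reward.

Cover the parameter box by cubes of side $(KHT)^{-C}$. For each $k$, choosing one member of the family from each cube that has one gives the net. ∎

### B.3 Proof of Lemma 4

Fix $(s,a)$, and write $n=n_{sa}$. If $d'=S$, let $\mathcal N$ be a grid of mesh $1/T$ in $[0,H]^S$. Otherwise let $\mathcal N$ be the net of Lemma 3, chosen as a measurable function of the other rows. In both cases, $\ell+\log|\mathcal N|\le b$ for a fixed $b=O(d'\ell)$.

Let $\hat m(h)$ and $\hat\sigma(h)$ be the sample mean and sample standard deviation of $h$ over the observed successors of $(s,a)$. We may assume $n\ge2$, since otherwise the inequality is trivial. Say that a row $p$ *fits* $\mathcal N$ if every $h\in\mathcal N$ satisfies

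$$|\hat m(h)-ph|\le\sqrt{\frac{2b\operatorname{Var}_p(h)}n}+\frac{Hb}n,\qquad\Big|\hat\sigma(h)-\sqrt{\operatorname{Var}_p(h)}\Big|\le H\sqrt{\frac{2b}{n-1}}.$$

For fixed $h$ and $n$ independent samples from $p$, each inequality fails with probability at most $2e^{-b}$. The first is Bernstein's inequality, and the second is Theorem 10 of Maurer and Pontil (2009). Conditioning on $P$ and taking a union bound over $h$ and $n$, we find that $P_{sa}$ fits $\mathcal N(P)$ except with probability $4Te^{-\ell}$.

The kernel $Q$ has the same joint law with the history as $P$. So $Q_{sa}$ fits $\mathcal N(Q)$ with the same probability. If the rows are independent, the kernel obtained from $Q$ by substituting the row $P_{sa}$ also has this joint law. Hence $P_{sa}$ fits $\mathcal N(Q)$ with the same probability. For the grid this last step is immediate, because the grid does not depend on the kernel.

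When both rows fit $\mathcal N(Q)$, their standard deviations differ by $O(H\sqrt{b/n})$. The triangle inequality then gives the stated bound on the net. If $H(Q)\le H$, the bias of the played policy is within $1/T$ of the net, and this error is absorbed in the last term of the bound. The total failure probability is at most $1/T+8SATe^{-\ell}\le2/T$. ∎

### B.4 Proof of Lemma 5

Each $Q_t$ has the prior as its marginal law. Part (a) follows from Lemma 7 and a union bound, with failure probability $O(NJe^{-\ell})$ per kernel. All union bounds below involve $O((SAT)^4)$ events of probability $O(e^{-\ell})$.

Put $G_{ii'}=\langle z_i^Q,z_{i'}^Q-z_{i'}^P\rangle$ and $\rho=\sigma^2\ell/\sqrt J$. For (b), it suffices to show that $G_{ii'}\ge-C\rho$ always, and that $G_{ii}\ge\sigma^2/2$ for light $i$.

*Different arms.* Let $i\ne i'$. The posterior is a product over arms, so both $(z_i^Q,z_{i'}^Q)$ and $(z_i^Q,z_{i'}^P)$ are distributed as two independent prior draws. Condition on $z_i^Q$ and apply Lemma 7(a). Both inner products have absolute value at most $\beta\|z_i^Q\|_\infty=O(\rho)$.

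*The same arm.* By Lemma 7(b),

$$G_{ii}\ge\tfrac12\big(\|z_i^Q\|_2^2-\|z_i^P\|_2^2\big)\ge-C\rho.$$

*Light arms.* Generate in advance the outcomes $j_1,j_2,\dots$ of arm $i$. Given $P$, Hoeffding's inequality and part (a) give

$$\Big|\sum_{l\le n}\chi_k(j_l)\Big|\le\sqrt{2n_1\ell}+n_1\beta\le2\sqrt{n_1\ell}\qquad(k\ge1,\ n\le n_1).\tag{14}$$

Let $\bar z_i$ be the posterior mean of $z_i$ after $n\le n_1$ pulls. Its Hadamard coefficients are the sums in (14) divided by $n_0+n$. By Parseval's identity, $\|\bar z_i\|_2\le2\sqrt{n_1\ell}/n_0=2\sigma\ell^{-3/2}$.

Now condition on the past and on $Q$, and apply Lemma 7(a) to the posterior of $P_i$. This gives $|\langle z_i^Q,z_i^P-\bar z_i\rangle|=O(\rho)$. Hence $\langle z_i^Q,z_i^P\rangle=o(\sigma^2)$, and $G_{ii}=(1-o(1))\sigma^2$. ∎

### B.5 Proof of Lemma 6

Put $p=\ell^2/N$. The prior density of $v_i$ is proportional to $(1-v^2)^{n_0/2-1}$. By symmetry and Lemma 7(a), we have $0<v_\circ<\beta$. On $[-2\beta,2\beta]$, the logarithm of the density has slope $O(n_0\beta)$, and $n_0\beta\gamma=o(1)$. Shifting by $\gamma$ gives

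$$\Pr(i\text{ is promising})\le(1+o(1))p+2e^{-\ell}\le2p.$$

A given tree has no arm with $v_i\ge v_\circ$ with probability $(1-p)^{N/m}\le e^{-\ell}$. A sum of independent indicators with mean at most $M$ reaches $k\ge M$ with probability at most $(eM/k)^k$. So more than $6\ell^2$ arms are promising with probability at most $(e/3)^{6\ell^2}\le e^{-\ell}$. A union bound over times and trees proves the first two claims.

For the third claim, let $W_t$ be the posterior expectation at time $t$ of the number of heavy arms that are promising in $P$. The set of heavy arms only grows, so $W_t$ is a nonnegative submartingale.

Consider the moment at which arm $i$ becomes heavy. Let $n_\pm$ count its outcomes with $\chi_1=\pm1$. The posterior density of $v_i$ is then proportional to the prior density times $(1+v)^{n_+}(1-v)^{n_-}$. If (14) holds and $|v|\le\beta$, the logarithm of this factor is

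$$O\big(\beta\sqrt{n_1\ell}+n_1\beta^2\big)=O(1/\ell).$$

So the posterior probability that $v_\circ-\gamma\le v_i\le\beta$ is at most $3p$ at that moment. The events that (14) fails or that $|v_i|>\beta$ have probabilities summing to $o(1)$ over all arms. The expected number of heavy arms is at most $9T/(Hn_1)$. Therefore

$$\mathbb EW_T\le3p\cdot\frac{9T}{Hn_1}+o(1)=O(1).$$

By Doob's maximal inequality, $\max_tW_t\le m/100$ with probability $1-O(1/\ell)$. Given the past, the number of heavy arms that are promising in $Q_t$ is a sum of independent indicators with mean $W_t$. When $W_t\le m/100$, it reaches $m/2$ with probability at most $(e/50)^{m/2}\le e^{-\ell}$. A union bound over $t$ completes the proof. ∎
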